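# Filling Convex Bodies in $\mathbb R^d$ with Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a convex body in $\mathbb R^d$. We ask how many simplices are needed to fill all but a fraction $t$ of its volume, when $d$ is not treated as a constant. We show that $\Omega$ contains one sequence of non-overlapping simplices of which the first $(Cd)^d\,t^{-(d-1)/2}$ suffice for every $t\le 1/2$, and that the ball requires $(cd)^d\,t^{-(d-1)/2}$. More precisely, no convex body is harder to fill than the ball by more than a factor $Cd^8e^{d/2}$. The same sequence attains the best power of $t$ that is possible for $\Omega$. The proof also shows that, in any convex body, the expected number of facets of a random polytope is at most $Cd^{1/4}(2\pi d)^{d/2}$ times its expected number of vertices.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a convex body, that is, a compact convex set with non-empty interior, and let $|\Omega|$ be its volume. Following Gao and Wellner [9], we call a sequence $\mathcal D=(D_1,D_2,\dots)$ of $d$-simplices in $\Omega$ with disjoint interiors a *simplicial approximation sequence*, and we put
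$$S_{\mathcal D}(t,\Omega)=\min\{j:\ |\Omega\setminus(D_1\cup\dots\cup D_j)|\le t|\Omega|\},\qquad S(t,\Omega)=\min_{\mathcal D}S_{\mathcal D}(t,\Omega).$$
These numbers measure the cost of reducing a problem on $\Omega$ to problems on simplices. They are the only geometric input to the entropy bound for convex functions in [9, Theorem 1.4], and through it they enter the risk bounds of Han and Wellner [11] for convex regression. That entropy bound integrates over $t$, so it needs one sequence that is good at all resolutions.

This paper asks how $S_{\mathcal D}$ grows with the dimension, and which bodies are hardest to fill. We first recall what is known.

For fixed $d$, Gao and Wellner [9, Section 2.8] gave the bound $S_{\mathcal D}(t,\Omega)\le k_d\,t^{-(d-1)/2}$. For the ball, their facet count contributes $d^{2d}e^{O(d)}$ to $k_d$, and this is multiplied by a further unspecified constant. Arya, Arya, da Fonseca and Mount [1] showed that Hausdorff error $\varepsilon$ can be achieved by a polytope with $O(\varepsilon^{-(d-1)/2})$ faces in all. Vernicos and Walsh [21] related the number of flags of approximating polytopes to volume growth in Hilbert geometry. Both papers keep $d$ fixed.

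For growing $d$, vertex counts are well understood. Naszódi, Nazarov and Ryabogin [13] approximate any body within a factor $1-\varepsilon$ using $e^{O(d)}\varepsilon^{-(d-1)/2}$ vertices. Pivovarov [15] showed that about $d^{d/2}$ random points are needed to span most of the ball. Such results do not settle our question, because a polytope with $N$ vertices may need about $N^{\lfloor d/2\rfloor}$ simplices. For random polytopes, Bárány [2] proved that all expected face numbers have the same order, with constants depending on $d$. The dependence on $d$ has been computed for particular distributions, such as the uniform one on the sphere [4].

Below, $B$ is the Euclidean unit ball, $\kappa_d=|B|$, and $c,C$ are positive absolute constants. For $0<t\le1/2$ we write $\tau=\log\frac1{1-t}$, so that $t\le\tau\le2t$. Our main result is the following.

**Theorem 1.1.** *(i) Every convex body $\Omega\subset\mathbb R^d$ has a simplicial approximation sequence $\mathcal D$ such that, for all $0<t\le1/2$,*
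$$S_{\mathcal D}(t,\Omega)\le Cd^6\,\pi^{d/2}\,d^d\,\tau^{-(d-1)/2}.$$

*(ii) Let $0<t\le 1/2$. If $m$ simplices contained in $B$, overlapping or not, cover volume at least $(1-t)|B|$, then*
$$m\ge cd^{-3/2}\,(\pi/e)^{d/2}\,d^d\,\tau^{-(d-1)/2}.$$

*In particular, $S_{\mathcal D}(t,\Omega)\le Cd^8e^{d/2}S(t,B)$ for all $0<t\le 1/2$.*

Thus $d^de^{O(d)}$ simplices fill half of any convex body, and the ball needs that many. The largest simplex in $B$ has relative volume $d^{-d/2}e^{O(d)}$, so the answer is roughly the square of what a comparison of volumes suggests.

Part (ii) is a short application of hyperbolic volume, an idea due to Sleator, Tarjan and Thurston [18] and used in high dimension by Smith [19]. The main work is part (i). It uses a classical construction.

**Definition 1.2.** Let $x_1,x_2,\dots\in\mathbb R^d$, and let $J$ be a $d$-element subset of $\{1,\dots,n-1\}$. A non-degenerate simplex $\operatorname{conv}\{x_j: j\in J\cup\{n\}\}$ is a *cell born at time $n$* if the hyperplane through the $x_j$, $j\in J$, strictly separates $x_n$ from every $x_i$ with $i<n$, $i\notin J$. The cells, listed in order of birth, form the *placing sequence* of $(x_i)$.

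For points in general position and $n>d$, the cells born up to time $n$ triangulate $\operatorname{conv}\{x_1,\dots,x_n\}$; see [6, Section 4.3].

**Example 1.3.** On the unit circle, list the vertices of an equilateral triangle, then the midpoints of the three arcs, then the midpoints of the six new arcs, and so on. The placing sequence is the exhaustion of the disk in [9, Example 1.3].

For a general body we start from random points. Let $X_1,X_2,\dots$ be independent and uniform in $\Omega$, and put
$$K_n=\operatorname{conv}\{X_1,\dots,X_n\},\qquad Z_n=|\Omega\setminus K_n|/|\Omega|,\qquad U(n)=\mathbb EZ_n.$$
The function $U$ is positive and non-increasing, and $U(n)=1$ for $0\le n\le d$. Let
$$\gamma_d=2\sqrt{d!}\,(2\pi e)^{(d-1)/2}\le Cd^{1/4}(2\pi d)^{d/2}.$$
Theorem 1.1 (i) is the worst case of the next bound, which adapts to the body.

**Theorem 1.4.** *Every convex body $\Omega$ has a placing sequence $\mathcal D$ such that*
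$$S_{\mathcal D}(t,\Omega)\le600\,d(d+1)\,\gamma_d\sum_{j=0}^{n-1}U(j)$$
*for all $n\ge1$ and $0<t<1$ with $\mathbb P(Z_n\le t)\ge9/10$.*

For fixed $d$, a bound of this order on the *expected* size of a random placing triangulation follows from Clarkson, Mehlhorn and Seidel [5] together with [2]. What is new is the dependence on $d$, and the existence of one sequence satisfying all the bounds at once.

The simplices counted in the proof triangulate a convex polytope. Consequently every convex body contains a simplicial polytope of relative volume at least $1-t$ with at most $(Cd)^dt^{-(d-1)/2}$ faces. By Theorem 1.1 (ii), this is optimal for simplicial polytopes, apart from the value of $C$.

The estimate behind Theorem 1.4 also compares the number $f_{d-1}$ of facets of a random polytope with its number $f_0$ of vertices.

**Theorem 1.5.** *For every convex body and every $n\ge d+1$,*
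$$\mathbb Ef_{d-1}(K_n)\le2\gamma_d\,\mathbb Ef_0(K_n).$$
*For the ball there are arbitrarily large $n$ with $\mathbb Ef_{d-1}(K_n)\ge cd^{-5}(2\pi d/e)^{d/2}\,\mathbb Ef_0(K_n)$.*

Finally, no sequence achieves a better power of $t$ than the one in Theorem 1.4.

**Theorem 1.6.** *Let $a>0$ and $R_a=\limsup_{n\to\infty}nU(n)^{1+a}\in[0,\infty]$. There are constants $c_a,C_a>0$, depending only on $a$, with the following properties.*

*(i) The sequence of Theorem 1.4 satisfies $\limsup_{t\to0}t^aS_{\mathcal D}(t,\Omega)\le C_ad^2\gamma_dR_a$.*

*(ii) Every simplicial approximation sequence satisfies $\limsup_{t\to0}t^aS_{\mathcal D}(t,\Omega)\ge c_a^{\,d}R_a$.*

To read this geometrically, let $v(x)$ be the least fraction of the volume of $\Omega$ in a closed half-space containing $x$. Bárány and Larman [3] proved that $U(n)$ has the order of $|\{x\in\Omega:v(x)\le1/n\}|/|\Omega|$. Hence some sequence has $S_{\mathcal D}(t,\Omega)=O(t^{-a})$ if and only if
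$$|\{x\in\Omega:v(x)\le\delta\}|=O(\delta^{1/(1+a)})\qquad(\delta\to0).$$
This identifies the power rates that can be inserted in the entropy bound of [9]. Also, Schütt [17] proved that $n^{2/(d+1)}U(n)$ tends to a positive multiple of the affine surface area of $\Omega$. So some sequence achieves $o(t^{-(d-1)/2})$ exactly when that area is zero.

**Remark 1.7.** We do not close the gap $e^{d/2}$ in Theorem 1.1. However, when overlaps are allowed, the constant $\pi/e$ in (ii) is exact. For $d\ge3$ and $t\le1/2$, all but a fraction $t$ of $B$ can be covered by
$$e^{C\sqrt d}\,(\pi/e)^{d/2}\,d^d\,\tau^{-(d-1)/2}\log(1/t)$$
simplices contained in $B$. For fixed $t$, an exponential improvement of the lower bound must therefore use disjointness.

## 2. Proofs

### 2.1. Quoted Results

In this subsection we state four known facts.

**(A)** *Blaschke–Petkantschin formula* [16, Theorem 7.2.7]. Let $H$ be the hyperplane through $X_1,\dots,X_d$. Given $H$, these points have a density on $(\Omega\cap H)^d$ proportional to the $(d-1)$-volume of their convex hull.

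**(B)** *Stochastic form of Groemer's inequality* [10, 14]. For every $n$ and $t$, the probability $\mathbb P(Z_n\le t)$ is smallest when $\Omega$ is a ball. In particular, $U(n)$ is largest for the ball.

**(C)** *Hayakawa, Lyons and Oberhauser* [12]. The least $N$ with $\mathbb P(x\in K_N)\ge1/2$ satisfies $Nv(x)\le3d+1$. Splitting $n$ points into groups of size $N$ gives
$$\mathbb P(x\notin K_n)\le2^{-\lfloor nv(x)/(4d)\rfloor}.\tag{2.1}$$

**(D)** *Hyperbolic simplices* [20, Section 6.1]. In the Klein model on the interior of $B$, hyperbolic volume has density $(1-\|x\|^2)^{-(d+1)/2}$, and every simplex contained in $B$ has hyperbolic volume at most $\pi/(d-1)!$.

The quantities $S_{\mathcal D}$, $Z_n$ and $v$ are invariant under scaling. We therefore assume $|\Omega|=1$, except when working with $B$.

### 2.2. A Random Simplex in a Cap

In this subsection we show that a random simplex is, on average, not too small compared with the cap that its base cuts off.

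Let $\Delta=|\operatorname{conv}\{X_1,\dots,X_{d+1}\}|$. Let $H^+$ be the half-space bounded by $H=\operatorname{aff}\{X_1,\dots,X_d\}$ that contains $X_{d+1}$, and let $V=|\Omega\cap H^+|$. Almost surely $0<V<1$.

**Lemma 2.1.** $\mathbb E[\Delta\mid H^+]\ge V(1-V)/\gamma_d$.

*Proof.* Write $\Delta=\sigma h/d$, where $\sigma$ is the $(d-1)$-volume of the base and $h=\operatorname{dist}(X_{d+1},H)$. Given $H^+$, the point $X_{d+1}$ is uniform in $\Omega\cap H^+$ and independent of the base. So we may treat $\sigma$ and $h$ separately. Let $A$ be the $(d-1)$-volume of $\Omega\cap H$.

Identify $H$ with $\mathbb R^{d-1}$. Let $Y_1,\dots,Y_d$ be independent and uniform in $\Omega\cap H$, with covariance matrix $\Sigma$, and let $\sigma_0$ be the volume of their convex hull. By (A) and the Cauchy–Schwarz inequality,
$$\mathbb E[\sigma\mid H^+]=\frac{\mathbb E\sigma_0^2}{\mathbb E\sigma_0}\ge(\mathbb E\sigma_0^2)^{1/2}.$$
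Now $(d-1)!\,\sigma_0$ is the absolute value of the determinant with independent rows $(1,Y_i)$. Expanding its square gives $((d-1)!)^2\,\mathbb E\sigma_0^2=d!\det\Sigma$. The differential entropy of $Y_1$ is $\log A$, and the Gaussian law maximizes entropy for a given covariance. Hence $A^2\le(2\pi e)^{d-1}\det\Sigma$, and
$$\mathbb E[\sigma\mid H^+]\ge\frac{dA}{\sqrt{d!}\,(2\pi e)^{(d-1)/2}}=\frac{2dA}{\gamma_d}.$$

Next let $A(y)$ be the volume of the section parallel to $H$ at signed distance $y$, where $y>0$ inside $H^+$. By the Brunn–Minkowski inequality, $F(y)=\int_{-\infty}^yA(y')\,dy'$ is log-concave. Thus, for $y\ge0$,
$$A(y)\le\frac{A(y)}{F(y)}\le\frac{A(0)}{F(0)}=\frac A{1-V}.$$
The conditional density of $h$ is therefore at most $A/(V(1-V))$. A non-negative variable with density at most $L$ has mean at least $1/(2L)$, so $\mathbb E[h\mid H^+]\ge V(1-V)/(2A)$. Multiplying the two estimates proves the lemma. ∎

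### 2.3. Counting Cells

In this subsection we turn Lemma 2.1 into a bound on $b_n$, the expected number of cells of $(X_i)$ born at time $n$. Put $\mu_j=\mathbb E(1-V)^j$.

**Lemma 2.2.** *For $n\ge d+1$,*
$$\mu_{n-d}\le\gamma_d\,U(n-1)\binom{n-1}d^{-1}\tag{2.2}$$
*and*
$$b_n\le(d+1)\gamma_d\,U(n-2).\tag{2.3}$$

*Proof.* Let $j\ge d+1$. The cells born at time $j$ have total volume $|K_j|-|K_{j-1}|$. There are $\binom{j-1}d$ possible bases, and a base gives a cell exactly when the other $j-d-1$ earlier points avoid the cap containing $X_j$. By Lemma 2.1,
$$U(j-1)-U(j)=\binom{j-1}d\mathbb E\big[\Delta(1-V)^{j-d-1}\big]\ge\frac1{\gamma_d}\binom{j-1}d(\mu_{j-d}-\mu_{j-d+1}).$$
For $j\ge n$, replace the last binomial coefficient by $\binom{n-1}d$ and sum over $j$. Since $\mu_j\to0$, this gives (2.2).

For $n\ge d+2$, the same counting and (2.2) give
$$b_n=\binom{n-1}d\mu_{n-1-d}\le\frac{n-1}{n-1-d}\,\gamma_dU(n-2),$$
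which implies (2.3). For $n=d+1$ we have $b_n=1$, and (2.3) is trivial. ∎

### 2.4. One Sequence for All Resolutions: Theorem 1.4

In this subsection we choose the points. A union bound over infinitely many resolutions would lose an unbounded factor. Instead we fix the points block by block, using the method of conditional expectations with a potential that discounts the past.

Let $I_k=\{2^k,\dots,2^{k+1}-1\}$ for $k\ge0$. For $l>k$, consider the cells of the *tail sequence* $(X_i)_{i\ge2^k}$. Let $N_{k,l}$ be the number of them whose smallest index lies in $I_k\cup I_{k+1}$ and whose largest index lies in $I_l$. This number depends only on the blocks $I_k,\dots,I_l$.

A cell of the full sequence is also a cell of any tail that contains its vertices. No cell is born in $I_0$. If a cell is born in $I_l$ and has smallest index in $I_j$, it is therefore counted by $N_{k,l}$ with $k=\max(j-1,0)$. Hence
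$$\#\{\text{cells born in }I_l\}\le\sum_{k<l}N_{k,l}.\tag{2.4}$$

A point with index in $I_l$ has at least $2^{l-1}$ predecessors in the $k$-th tail. All $d$-element sets of predecessors are equally likely to be the base of a cell. The proportion of these sets that meet $I_k\cup I_{k+1}$ is at most $3d\,2^k/2^{l-1}$. So (2.3) yields
$$\mathbb EN_{k,l}\le6d(d+1)\gamma_d\,2^{k-l}w_l,\qquad\text{where }w_l=2^lU(2^{l-1}-1).$$
Define
$$W_k=\sum_{l>k}2^{(l-k)/2}\,\frac{N_{k,l}}{w_l},\qquad M=15d(d+1)\gamma_d.$$
Then $\mathbb EW_k\le M$, and $W_k$ does not depend on the blocks before $I_k$.

Let $\mathbb E_m$ denote integration over all blocks after $I_m$, with the other blocks held fixed. Put $\Psi_{-1}=0$ and
$$\Psi_m=\sum_{k=0}^m2^{(k-m)/2}\,\mathbb E_mW_k.$$
By Tonelli's theorem, for every choice of the blocks before $I_m$,
$$\mathbb E_{m-1}\Psi_m=2^{-1/2}\Psi_{m-1}+\mathbb EW_m\le2^{-1/2}\Psi_{m-1}+M.\tag{2.5}$$

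Let $u_m$ be the least $u$ with $\mathbb P(Z_{2^m}\le u)\ge9/10$. Suppose the points before $I_m$ have been fixed, in general position in the interior of $\Omega$, with $\Psi_{m-1}\le10M$. Draw the block $I_m$ at random.

- By (2.5) and Markov's inequality, $\Psi_m>10M$ has probability less than $0.81$.
- The convex hull of the new block misses volume more than $u_m$ with probability at most $0.1$.
- The points remain interior and in general position almost surely.

So we can fix the block $I_m$, keeping general position, in such a way that $\Psi_m\le10M$ and its convex hull misses volume at most $u_m$. By induction we obtain an infinite sequence of points. Let $\mathcal D$ be its placing sequence.

In $\Psi_l$, keep only the term containing $N_{k,l}$ from each $W_k$ with $k<l$. This gives $\sum_{k<l}N_{k,l}\le w_l\Psi_l$. By (2.4), at most $10Mw_l$ cells are born in $I_l$.

Now suppose $\mathbb P(Z_n\le t)\ge9/10$, and choose $m\ge1$ with $2^{m-1}\le n<2^m$. Then $u_m\le t$, so the cells born in $I_1,\dots,I_m$ triangulate a convex polytope of volume at least $1-t$. We have $w_1=2U(0)$, and $w_l\le4\sum_{2^{l-2}\le j<2^{l-1}}U(j)$ for $l\ge2$. Therefore
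$$S_{\mathcal D}(t,\Omega)\le10M\sum_{l=1}^mw_l\le40M\sum_{j<n}U(j).\qquad∎$$

### 2.5. Upper Bound for All Bodies: Theorem 1.1 (i)

In this subsection we estimate the quantities in Theorem 1.4. Since $t$ will be raised to the power $(d-1)/2$, we take care not to lose a constant factor in $t$.

For $0<t\le1/2$, put $s=1-(1-t)^{2/d}=1-e^{-2\tau/d}$. From $ye^{-y/2}\le1-e^{-y}\le y$ we get
$$\Big(\frac d{2\tau}\Big)^{(d-1)/2}\le s^{-(d-1)/2}\le\sqrt2\,\Big(\frac d{2\tau}\Big)^{(d-1)/2}.\tag{2.6}$$

**Lemma 2.3.** *For every convex body and every $n\ge1$, we have $U(n)\le Cd\,n^{-2/(d+1)}$. Moreover, $\mathbb P(Z_n\le t)\ge9/10$ for $n=\lceil96d^3s^{-(d+1)/2}\rceil$.*

*Proof.* By (B) we may take $\Omega=B$. Let $z(x)=(1-\|x\|^2)^{(d+1)/2}$. Since $\kappa_d\le2\kappa_{d-1}$,
$$v(x)\ge\frac12\int_{\|x\|}^1y(1-y^2)^{(d-1)/2}\,dy=\frac{z(x)}{2(d+1)}\ge\frac{z(x)}{3d}.$$
By (2.1),
$$\mathbb P(x\notin K_n)\le2^{-\lfloor nz(x)/(12d^2)\rfloor}.\tag{2.7}$$

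Let $G(\zeta)$ be the relative volume of $\{z\le\zeta\}$. For $\zeta\le1$ we have $G(\zeta)=g(\zeta^{2/(d+1)})$, where $g(y)=1-(1-y)^{d/2}$. Thus $G$ is concave on $[0,\infty)$, $G(0)=0$, and $G(\zeta)\le\frac d2\zeta^{2/(d+1)}$. Writing $2^{-\lfloor y\rfloor}=\sum_{j>y}2^{-j}$ and integrating (2.7), we find
$$U(n)\le\sum_{j\ge1}2^{-j}G(12d^2j/n)\le2G(12d^2/n)\le Cd\,n^{-2/(d+1)}.$$

For the second claim let $\zeta=s^{(d+1)/2}$, so that $G(\zeta)=t$. On $[0,s]$ we have $g'\ge\frac d2(1-t)\ge\frac d4$. Also $t\le ds/2$. Hence
$$t-G(\zeta/2)\ge\frac{ds}4\big(1-2^{-2/(d+1)}\big)\ge\frac{ds}{4(d+1)}\ge\frac t{3d}.$$
So $Z_n>t$ forces the set $\{z>\zeta/2\}\setminus K_n$ to have relative volume more than $t/(3d)$.

For $j\ge1$, the shell $\{j\zeta/2<z\le(j+1)\zeta/2\}$ has relative volume at most $G(j\zeta)\le jt$. By (2.7), each of its points is missed with probability at most $16^{-dj}$. Markov's inequality now gives
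$$\mathbb P(Z_n>t)\le3d\sum_{j\ge1}j\,16^{-dj}\le12d\,16^{-d}<\frac1{10}.\qquad∎$$

For the value of $n$ in Lemma 2.3,
$$\sum_{j<n}U(j)\le Cd\,n^{(d-1)/(d+1)}\le Cd^4s^{-(d-1)/2}.\tag{2.8}$$
Theorem 1.4 and (2.6) then give
$$S_{\mathcal D}(t,\Omega)\le Cd^6\gamma_d\Big(\frac d{2\tau}\Big)^{(d-1)/2}\le Cd^6\pi^{d/2}d^d\tau^{-(d-1)/2}.\qquad∎$$

### 2.6. Hyperbolic Volume: Theorem 1.1 (ii)

In this subsection we compare hyperbolic volumes. The density in (D) increases with $\|x\|$. Hence, among subsets of $B$ of volume at least $(1-t)\kappa_d$, the centred ball of radius $r=(1-t)^{1/d}$ has the least hyperbolic volume. Note that $1-r^2=s$, and that
$$\big(y^d(1-y^2)^{-(d-1)/2}\big)'=(d-y^2)\,y^{d-1}(1-y^2)^{-(d+1)/2}.$$
Therefore, by (D),
$$\frac{m\pi}{(d-1)!}\ge d\kappa_d\int_0^ry^{d-1}(1-y^2)^{-(d+1)/2}\,dy\ge\kappa_d(1-t)\,s^{-(d-1)/2}.$$
By Stirling's formula,
$$m\ge cd^{-1}(2\pi d/e)^{d/2}s^{-(d-1)/2}.\tag{2.9}$$
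Together with (2.6), this proves (ii). The last assertion of the theorem follows by dividing the two bounds. ∎

### 2.7. Facets per Vertex: Theorem 1.5

In this subsection we use (2.2) once more. Let $V_+$ and $V_-$ be the volumes on the two sides of $H=\operatorname{aff}\{X_1,\dots,X_d\}$. Given $H$, the variable $V$ equals $V_\pm$ with probability $V_\pm$. So the probability that $X_1,\dots,X_d$ span a facet of $K_n$ is
$$\mathbb E\sum_\pm(1-V_\pm)^{n-d}=\mathbb E\frac{(1-V)^{n-d}}V=\sum_{j\ge n}\mu_{j-d}.$$
Apply (2.2), the monotonicity of $U$, and the telescoping sum $\sum_{j\ge n}\binom{j-1}d^{-1}=\frac d{d-1}\binom{n-2}{d-1}^{-1}$. We obtain
$$\mathbb Ef_{d-1}(K_n)\le\gamma_dU(n-1)\,\frac d{d-1}\binom nd\binom{n-2}{d-1}^{-1}=\frac{(n-1)\gamma_d}{(d-1)(n-d)}\;nU(n-1).$$
The last fraction is at most $2\gamma_d$. Also $nU(n-1)=n\,\mathbb P(X_n\notin K_{n-1})=\mathbb Ef_0(K_n)$, which is Efron's identity [7]. This proves the upper bound.

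For the ball, take any $t\le1/2$ and $n$ as in Lemma 2.3. Coning from an interior point divides $K_n$ into $f_{d-1}(K_n)$ simplices. So, with probability at least $9/10$, the number of facets obeys the lower bound (2.9). On the other hand, $\mathbb Ef_0(K_n)=nU(n-1)\le Cd^4s^{-(d-1)/2}$ by (2.8). Dividing gives the second claim. ∎

### 2.8. Optimal Rates for Each Body: Theorem 1.6

In this subsection, $C_a$ denotes constants that depend only on $a$.

(i) Let $R_a<R<\infty$, so that $U(n)\le(R/n)^{1/(1+a)}$ for large $n$. For small $t$ take $n=\lceil R(10/t)^{1+a}\rceil$. Markov's inequality gives $\mathbb P(Z_n\le t)\ge9/10$, and
$$\sum_{j<n}U(j)\le(1+o(1))\,\frac{1+a}a\,10^aR\,t^{-a}\qquad(t\to0).$$
Apply Theorem 1.4 and let $R\downarrow R_a$.

(ii) We estimate the missed volume one simplex at a time, as Frieze, Pegden and Tkocz [8] do for simplicial polytopes.

Let $D\subset\Omega$ be a simplex, and let $x\in D$ have barycentric coordinates $\lambda_0,\dots,\lambda_d$, with $\lambda_0$ the largest. In the coordinates $(\lambda_1,\dots,\lambda_d)$, consider the displacements $h$ with $|h_j|\le\lambda_j$ for $j\ge1$ and $|h_1+\dots+h_d|\le\lambda_0$. They describe a subset of $D$ that is symmetric about $x$.

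For $h$ uniform in the box $\prod_{j\ge1}[-\lambda_j,\lambda_j]$, the sum $h_1+\dots+h_d$ has a symmetric unimodal law supported in $[-d\lambda_0,d\lambda_0]$. So the last constraint retains at least a fraction $1/d$ of the box. Every closed half-space containing $x$ contains half of the symmetric set. Hence
$$v(x)\ge\frac{2^d}{2d}\,d!\,|D|\prod_{j=1}^d\lambda_j\ge d!\,|D|\prod_{j=0}^d\lambda_j.$$

Let $\beta$ be the midpoint of the interval $(\frac1{1+a},1)$. Using (2.1), the inequality $2^{-\lfloor y\rfloor}\le2y^{-\beta}$, and Dirichlet's integral, we get
$$\mathbb E|D\setminus K_n|\le Q\,n^{-\beta}|D|^{1-\beta},\qquad Q=\frac{2(4d)^\beta(d!)^{1-\beta}\,\Gamma(1-\beta)^{d+1}}{\Gamma((1-\beta)(d+1))}.\tag{2.10}$$
By Stirling's formula, $Q\le C_a^{\,d}$.

Suppose now that $S_{\mathcal D}(t,\Omega)\le Rt^{-a}$ for all $t\le t_0$. Fix $t<t_0$, put $t_j=2^jt$, and let $L$ be the last index with $t_L\le t_0$. For $0\le j<L$, consider the $D_i$ with $S_{\mathcal D}(t_{j+1},\Omega)<i\le S_{\mathcal D}(t_j,\Omega)$. There are at most $Rt_j^{-a}$ of them, and their total volume is at most $2t_j$. By Hölder's inequality, they contribute at most $(Rt_j^{-a})^\beta(2t_j)^{1-\beta}$ to $\sum|D_i|^{1-\beta}$.

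Since $\beta(1+a)>1$, these contributions decrease geometrically in $j$. The remaining initial simplices number at most $S_{\mathcal D}(t_0/2,\Omega)$. Summing (2.10) over $i\le S_{\mathcal D}(t,\Omega)$ gives
$$U(n)\le t+Qn^{-\beta}\big(C_aR^\beta t^{1-\beta(1+a)}+S_{\mathcal D}(t_0/2,\Omega)\big).$$
Choose $t=(R/n)^{1/(1+a)}$. As $n\to\infty$, the right side is $(1+C_aQ+o(1))\,t$. Thus $R_a\le(1+C_aQ)^{1+a}R$, which proves (ii). ∎

### 2.9. Overlapping Simplices: Remark 1.7

In this subsection we use a standard random covering argument. Write $\operatorname{vol}$ for hyperbolic volume.

Let $T$ be a regular simplex inscribed in $B$. Then $|T|\ge1/d!$, and the mean of $\|x\|^2$ over $T$ is $1/(d+2)$. So the set $T_0=\{x\in T:\|x\|^2\le2/(d+2)\}$ satisfies $\operatorname{vol}(T_0)\ge|T_0|\ge1/(2\,d!)$. It lies within hyperbolic distance $\delta\le C/\sqrt d$ of the origin.

Let $t'=(1-1/d)t$, with corresponding values $s'$ and $\tau'\ge(1-2/d)\tau$. The centred ball $B'$ of relative volume $1-t'$ has hyperbolic radius $\rho$, where $\cosh\rho=(s')^{-1/2}$. The centred ball $B''$ of hyperbolic radius $\rho+\delta$ satisfies, by (2.6),
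$$\operatorname{vol}(B'')=d\kappa_d\int_0^{\rho+\delta}\sinh^{d-1}y\,dy\le2\kappa_d(e^\delta\cosh\rho)^{d-1}\le e^{C\sqrt d}\kappa_d\Big(\frac d{2\tau}\Big)^{(d-1)/2}.$$

Choose a hyperbolic isometry $\phi$ from normalized Haar measure on $\{\phi:\phi(0)\in B''\}$. Isometries of the Klein model are projective, so $\phi(T)$ is a simplex in $B$. If $x\in B'$ and $x\in\phi(T_0)$, then automatically $\phi(0)\in B''$. As the isometry group is unimodular, every $x\in B'$ therefore lies in $\phi(T_0)$ with probability $q=\operatorname{vol}(T_0)/\operatorname{vol}(B'')$.

Take $\lceil q^{-1}\log(d/t)\rceil$ independent copies of $\phi(T)$. The expected uncovered fraction of $B$ is at most $t'+t/d=t$. By Stirling's formula, the number of copies is at most the one stated in the remark. ∎

## References

1. R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, *Optimal bound on the combinatorial complexity of approximating polytopes*, ACM Trans. Algorithms **18** (2022); arXiv:1910.14459.
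2. I. Bárány, *Intrinsic volumes and $f$-vectors of random polytopes*, Math. Ann. **285** (1989), 671–699.
3. I. Bárány and D. G. Larman, *Convex bodies, economic cap coverings, random polytopes*, Mathematika **35** (1988), 274–291.
4. G. Bonnet and E. O'Reilly, *Facets of spherical random polytopes*, Math. Nachr. **295** (2022), 1901–1933.
5. K. L. Clarkson, K. Mehlhorn and R. Seidel, *Four results on randomized incremental constructions*, Comput. Geom. **3** (1993), 185–212.
6. J. A. De Loera, J. Rambau and F. Santos, *Triangulations*, Springer, 2010.
7. B. Efron, *The convex hull of a random set of points*, Biometrika **52** (1965), 331–343.
8. A. Frieze, W. Pegden and T. Tkocz, *Random volumes in $d$-dimensional polytopes*, Discrete Anal. (2020); arXiv:2002.11693.
9. F. Gao and J. A. Wellner, *Entropy of convex functions on $\mathbb R^d$*, Constr. Approx. **46** (2017), 565–592; arXiv:1502.01752.
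10. H. Groemer, *On the mean value of the volume of a random polytope in a convex set*, Arch. Math. **25** (1974), 86–90.
11. Q. Han and J. A. Wellner, *Multivariate convex regression: global risk bounds and adaptation*, arXiv:1601.06844.
12. S. Hayakawa, T. Lyons and H. Oberhauser, *Estimating the probability that a given vector is in the convex hull of a random sample*, Probab. Theory Related Fields **185** (2023), 705–746.
13. M. Naszódi, F. Nazarov and D. Ryabogin, *Fine approximation of convex bodies by polytopes*, Amer. J. Math. **142** (2020); arXiv:1705.01867.
14. G. Paouris and P. Pivovarov, *Randomized isoperimetric inequalities*, in Convexity and Concentration, IMA Vol. Math. Appl. 161, Springer, 2017, 391–425.
15. P. Pivovarov, *Volume thresholds for Gaussian and spherical random polytopes and their duals*, Studia Math. **183** (2007), 15–34.
16. R. Schneider and W. Weil, *Stochastic and Integral Geometry*, Springer, 2008.
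17. C. Schütt, *Random polytopes and affine surface area*, Math. Nachr. **170** (1994), 227–249.
18. D. D. Sleator, R. E. Tarjan and W. P. Thurston, *Rotation distance, triangulations, and hyperbolic geometry*, J. Amer. Math. Soc. **1** (1988), 647–681.
19. W. D. Smith, *A lower bound for the simplexity of the $n$-cube via hyperbolic volumes*, European J. Combin. **21** (2000), 131–137.
20. W. P. Thurston, *The Geometry and Topology of Three-Manifolds*, Princeton lecture notes, 1979.
21. C. Vernicos and C. Walsh, *Flag-approximability of convex bodies and volume growth of Hilbert geometries*, Ann. Sci. Éc. Norm. Supér. **54** (2021); arXiv:1809.09471.
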